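# The Price of Black-Box Thompson Sampling in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Tajer motivate likelihood ratio-based best arm identification (BAI) by showing that top-two Thompson sampling needs very many posterior draws. This paper determines how far such a bound extends to *all* algorithms that see the data only through the winners of posterior draws. For Gaussian bandits, error probability $\delta$, and $\delta^{-\gamma+o(1)}$ draws with $\gamma\in(0,1]$, the optimal sample complexity is asymptotically
$$\Big(T^\star+\kappa\,\frac{\gamma e^{4/\gamma-4}-1}{\Delta_{\max}^2}\Big)\log\frac1\delta .$$
Here $T^\star$ is the usual characteristic time, $\Delta_{\max}$ is the largest gap, and $\kappa$ lies between a positive universal constant and $8$. For two arms, $\kappa=8$. In particular, asymptotic optimality requires $\delta^{-1+o(1)}$ draws on every instance. Furthermore, the smallest possible total of samples and draws is $\exp\big((2+o(1))\sqrt{\log(1/\delta)}\big)$ on every instance.

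## 1 Introduction

This paper studies the computational cost of fixed-confidence BAI. A learner samples $K$ arms and must name the one with the largest mean, with error probability at most $\delta$. The optimal sample complexity is asymptotically $T^\star\log(1/\delta)$ [2].

Top-two algorithms are a simple way of approaching this limit. The Bayesian representative is top-two Thompson sampling (TTTS) [3]. It takes the winner of a posterior draw as the top arm, and redraws until a different arm, the challenger, wins. It therefore uses Thompson sampling as a black box. The posterior probability that an arm is best, on which Bayesian stopping rules are based [4], can be estimated from the same black box by counting winners [8].

The drawback is the number of draws. Mukherjee and Tajer [1, Theorem 6] show that the challenger search in round $n$ takes between $e^{\Omega(\sqrt n)}$ and $e^{O(n)}$ draws on average. The posterior convergence rates in [3, 4] put this cost at $\delta^{-1+o(1)}$ near the stopping time. Likelihood ratio-based algorithms avoid it by computing with the empirical means [1, 4, 5, 6]. The algorithm of [7] uses whole vectors drawn from a rescaled, truncated posterior. Its authors also observe that a long unsuccessful search for a challenger is itself evidence for the top arm.

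These lower bounds concern one algorithm, and these remedies open the black box. This leaves open whether a better use of the same draws could avoid the cost. We answer this question with three results.

1. We determine the trade-off between draws and samples, exactly for two arms, and up to a universal constant in the excess sample complexity for any number of arms.
2. The excess is governed by the *largest* gap. All suboptimal arms but one can be eliminated with $\mathrm{polylog}(1/\delta)$ draws, and the learner can save the easiest arm for last.
3. The optimal total work is $\exp((2+o(1))\sqrt{\log(1/\delta)})$. Thus, at $n\asymp\log(1/\delta)$, the order $e^{\Omega(\sqrt n)}$ of [1] is a lower bound on the work of every black-box algorithm, and as such it cannot be improved.

The lower bounds already hold for two arms, where no challenger has to be found. The cost lies in certifying the answer.

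The analysis uses several classical ideas. The Brownian time change for two-sample statistics is due to Robbins and Siegmund [9]. Persistence above a square-root boundary, the source of our constant $4$, is studied in [10, 11]. Recovering means from winner probabilities is the inversion of Hotz and Miller [12]. Planning from a pilot and then verifying follows [13].

## 2 BAI with Posterior Draws

Arm $i\in[K]$, with $K\ge2$, has $\mathcal N(\mu_i,1)$ rewards. The best arm $a^\star$ is unique. Let $\Delta_i\triangleq\mu_{a^\star}-\mu_i$, $\Delta_{\max}\triangleq\max_i\Delta_i$, and $L\triangleq\log(1/\delta)$. Asymptotic notation refers to $\delta\to0$, with $K$, $\boldsymbol\mu$ and $\gamma$ fixed.

All rewards are generated in advance, and $\bar X_{i,s}$ is the average of the first $s$ rewards of arm $i$. The first $K$ pulls are $1,\dots,K$. After $n$ pulls, arm $i$ has count $T_{n,i}$ and empirical mean $\mu_{n,i}$. Define
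$$h(x,y)\triangleq\frac{xy}{x+y},\qquad Z_n(i,j)\triangleq\sqrt{h(T_{n,i},T_{n,j})}\,(\mu_{n,i}-\mu_{n,j}).$$
The function $h$ is homogeneous and superadditive. It is increasing and $1$-Lipschitz in each argument. The generalized log-likelihood ratio (GLLR) of [1] is $\max\{Z_n(i,j),0\}^2/2$.

As in [1, 4], the posterior is $\prod_i\mathcal N(\mu_{n,i},1/T_{n,i})$. A *draw* samples a fresh vector $\boldsymbol\theta$ from it and returns $\arg\max_i\theta_i$. With $\Phi$ denoting the standard normal distribution function,
$$\max_{j\ne i}\Phi(-Z_n(i,j))\le\mathbb P(\text{draw}\ne i\mid\text{rewards})\le\sum_{j\ne i}\Phi(-Z_n(i,j)).\tag{1}$$

**Definition 1 (Draw-based Algorithm).** At each step, a draw-based algorithm pulls an arm, requests a draw, or stops and outputs an arm. Its choices depend only on $\delta$, its internal randomness, and the answers to its earlier draws. We write $\tau$ for its number of pulls and $M$ for its number of draws.

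The arm selection rule of TTTS is draw-based, as is any stopping rule based on winner counts. Rules that read the rewards, the vector $\boldsymbol\theta$, or exact posterior probabilities are not.

**Definition 2 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, on every instance, it stops and outputs $a^\star$ with probability at least $1-\delta$.

**Definition 3 (Problem Complexity).** For $\gamma\in(0,1]$, let $g(\gamma)\triangleq\gamma e^{4/\gamma-4}$. Let
$$T^\star\triangleq\min\Big\{\sum_i n_i\;:\;n_i>0,\ \ h(n_{a^\star},n_i)\,\Delta_i^2\ge2\ \text{ for all } i\ne a^\star\Big\}.\tag{2}$$

In the notation of [1], $T^\star=1/\max_\beta\Gamma_{\boldsymbol\mu}(\beta)$. Every $\delta$-PAC family satisfies $\liminf\mathbb E_{\boldsymbol\mu}[\tau]/L\ge T^\star$ [2]. For two arms, $T^\star=8/\Delta_{\max}^2$.

## 3 Draw-based Algorithms for BAI

**A Censored Testing Framework.** By (1), about $e^\ell$ draws reveal whether the top arm's smallest GLLR exceeds $\ell$, but not by how much. Further evidence comes from seeing it stay above $\ell$. Each multiplication of the sample size by $e$ turns out to add $\ell/4$ to the error exponent. With $\ell=\gamma L$, the sample size must therefore grow by a factor $e^{4/\gamma-4}$, which explains $g$.

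**Unanimity Test.** The parameters are $\ell\in[1,L]$ and $\eta\in(0,1]$. Set $m_0\triangleq1$, $m_{k+1}\triangleq\lceil e^\eta m_k\rceil$, and
$$\epsilon_k\triangleq\frac1{8K(k+1)^2},\quad \ell_k\triangleq\ell+\log\frac1{\epsilon_k},\quad B_k\triangleq\Big\lceil\frac{\log(1/(\delta\epsilon_k))}{\Phi(-\sqrt{2\ell_k})}\Big\rceil,\quad J\triangleq\Big\lceil\frac{L}{\ell\tanh(\eta/4)}\Big\rceil .$$
At checkpoint $k$, bring every arm to $m_k$ pulls and make $B_k$ draws. Output an arm as soon as it has won every draw at $J+1$ consecutive checkpoints. If some pulls have already been made, start at the first checkpoint $k_0$ with $m_{k_0}$ at least the largest count.

**Probe Algorithm.** This algorithm keeps the posterior of one arm wide and uses it to measure the others. Its parameter is $\gamma\in(0,1]$. Set $q\triangleq\lceil\sqrt{\log L}\rceil$ and $L_1\triangleq L+\sqrt L$.

A *reading* is the vector of winner frequencies in $\lceil L^3\rceil$ draws. Candidate values of the empirical means are *compatible* with a reading if the winner probabilities they induce are all within $1/L$ of it.

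1. *Plan.* Bring each arm to $q$ pulls and take a reading. Choose a compatible vector $\hat z$, and fail if there is none. Sort the arms by $\hat z$, with $p$ lowest and $a$ highest. For $i\ne a$, let $\hat\Delta_i$ be $\hat z_a-\hat z_i$ clipped to $[1/q,q]$. Solve (2) with best arm $a$ and these gaps. Add $4(g(\gamma)-1)/\hat\Delta_p^2$ to both $n_a$ and $n_p$, and set $N_i\triangleq\lceil(1+q^{-1/8})Ln_i\rceil$.

2. *Measure.* For each $i\ne p$ in increasing order, bring arm $i$ to $N_i$ pulls and take a reading. Consider all candidates $(\tilde z,\tilde z')$ for $z\triangleq(\bar X_{i,q})_i$ and $z'\triangleq(\bar X_{i,N_i})_{i\ne p}$ that are compatible with all $K$ readings. Fail unless every such candidate satisfies
$$\sqrt{h(N_a,N_i)}\,(\tilde z'_a-\tilde z'_i)\ge\sqrt{2L_1}\qquad\text{for all } i\notin\{a,p\}.$$

3. *Eliminate the probe.* Let $h^-\triangleq e^{4-4/\gamma}h(N_a,N_p)$. Bring arm $p$ to the largest count $s$ with $h(N_a,s)\le h^-$. At each of the counts $s,s+1,\dots,N_p$, make $\lceil2L/\Phi(-\sqrt{2\gamma L_1})\rceil$ draws. Output $a$ if it wins them all, and otherwise fail.

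After any failure, run the unanimity test with $\ell=\gamma L$ and $\eta=1$.

## 4 Main Results

Section 4.1 gives the guarantees of these algorithms. Section 4.2 gives the lower bounds for all draw-based algorithms. Section 4.3 treats smaller draw budgets and total work.

### 4.1 Achievable Performance

**Theorem 1 ($\delta$-PAC).** The unanimity test stops almost surely and errs with probability at most $\delta/2$, even when $k_0$ depends on the data. The probe algorithm is $\delta$-PAC for all $\delta$ below a threshold that depends only on $K$ and $\gamma$.

*Proof.* See Appendix B.

**Theorem 2 (Cost of the Unanimity Test).** Started from scratch with $\eta=1/L$, the unanimity test satisfies, uniformly in $\ell\in[1,L]$,
$$\mathbb E_{\boldsymbol\mu}[\tau]=O\big(Le^{4L/\ell}\big),\qquad\mathbb E_{\boldsymbol\mu}[M]=O\big(L^{12}e^\ell\big).$$

*Proof.* See Appendix B.

**Theorem 3 (Sample Complexity – Upper Bound).** On every instance, the probe algorithm satisfies $\mathbb E_{\boldsymbol\mu}[M]\le\delta^{-\gamma-o(1)}$ and
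$$\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{L}\le T^\star+\frac{8\,(g(\gamma)-1)}{\Delta_{\max}^2}.$$

*Proof.* See Appendix C.

### 4.2 Lower Bounds

For the lower bounds, let $a^\star=1$. The usual change of measure asks an alternative instance to imitate all the rewards. Here it has to imitate them only until arm 1 starts winning every draw. After that, it only has to keep arm 1 winning.

For a deterministic pull sequence $(a_1,\dots,a_r)$, a time $t\ge K$, and $i\ne1$, define
$$h_{t,i}\triangleq h(T_{t,1},T_{t,i}),\qquad\lambda_{t,i}\triangleq h_{t,i}\Delta_i^2/2,\qquad d\triangleq\Delta_{\max}^2/2 .$$
Each pull increases $\lambda_{t,i}$ by an amount in $[0,d]$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest of the final values $\lambda_{r,i}$. For a level $\ell$, let $\rho$ be the first time with $\min_{i\ne1}\lambda_{t,i}\ge\ell$, or $\infty$ if there is none.

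**Definition 4 (Disguise).** A disguise at level $\ell$ is a pair $\boldsymbol\nu\in[\min_i\mu_i,\mu_1]^K$, $y\in\mathbb R^r$ with three properties:

- $\nu_j\ge\nu_1$ for some $j\ne1$.
- $y_t=\mu_{a_t}$ for all $t\le\rho$.
- The averages $\bar y_{t,i}$ of $y$ over the pulls of arm $i$ up to time $t$ satisfy
$$\sqrt{h_{t,i}}\,(\bar y_{t,1}-\bar y_{t,i})\ge\sqrt{2\ell}\qquad\text{for all } t\ge\rho,\ i\ne1.\tag{3}$$

Its *cost* is $\frac12\sum_t(y_t-\nu_{a_t})^2$.

The first lemma shows that a correct algorithm must be able to afford a sequence with no cheap disguise. The second constructs cheap disguises.

**Lemma 1 (Censored Change of Measure).** Fix $\varepsilon\in(0,1)$. Along a sequence $\delta\to0$, let $\ell/\log L\to\infty$ and $\log n=o(L)$. Suppose $\delta$-PAC draw-based algorithms satisfy
$$\mathbb E_{\boldsymbol\mu}[\tau]\le(1-\varepsilon)n,\qquad\mathbb E_{\boldsymbol\mu}[M]\le e^{(1-\varepsilon)\ell}.$$
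Then, for small $\delta$, some pull sequence of length at most $n$ has no level-$\ell$ disguise of cost at most $(1-\varepsilon)L$.

*Proof.* See Appendix D.

**Lemma 2 (Cheap Disguises).** Let $\ell\ge9d$. Every pull sequence has level-$\ell$ disguises with costs at most

- (a) $\lambda_{\min}$;
- (b) $v+d$, for any $v\in[\ell,\lambda_{\min}]$ with $v^3\ge\ell\lambda_{\max}^2$;
- (c) $\ell\big(10+\frac14\log(\lambda_{\max}/\ell)\big)$, if $\lambda_{\min}\ge\ell$;
- (d) $(\ell+d)\big(1+\frac14\log(\lambda_{\max}/\ell)\big)$, if $\lambda_{\min}\ge\ell$ and $K=2$.

*Proof.* See Appendix E.

**Theorem 4 (Sample Complexity – Lower Bound).** Let $\gamma\in(0,1]$ and $G(\gamma)\triangleq\max\{\gamma^{-1/2},e^{-36}g(\gamma)\}$. If a $\delta$-PAC draw-based family satisfies $\mathbb E_{\boldsymbol\mu}[M]\le\delta^{-\gamma-o(1)}$ on an instance $\boldsymbol\mu$, then
$$\liminf_{\delta\to0}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{L}\ \ge\ T^\star+\frac{2\,(G(\gamma)-1)}{\Delta_{\max}^2}\ \ge\ T^\star+e^{-36}\,\frac{g(\gamma)-1}{\Delta_{\max}^2}.$$
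For $K=2$, the limit inferior is at least $g(\gamma)T^\star$, which equals the bound in Theorem 3.

*Proof.* See Appendix F.

Since $G(\gamma)>1$ for $\gamma<1$, no polynomial saving over $1/\delta$ draws is compatible with asymptotic optimality, even on a single instance.

### 4.3 Total Work

**Theorem 5 (Total Work).** Let $\ell/\log L\to\infty$ and $\ell/L\to0$. If a $\delta$-PAC draw-based family satisfies $\mathbb E_{\boldsymbol\mu}[M]\le e^\ell$, then
$$\log\mathbb E_{\boldsymbol\mu}[\tau]\ge(4-o(1))L/\ell.$$
Consequently, every $\delta$-PAC draw-based family satisfies, on every instance,
$$\mathbb E_{\boldsymbol\mu}[\tau+M]\ge\exp\Big((2-o(1))\sqrt{\log(1/\delta)}\Big).$$
The unanimity test with $\ell=2\sqrt L$ and $\eta=1/L$ attains this exponent on every instance.

*Proof.* See Appendix F.

In comparison, the TT-SPRT algorithm of [1] uses $O(\log(1/\delta))$ pulls and GLLR evaluations. Its computational advantage over every draw-based algorithm is therefore superpolynomial in $\log(1/\delta)$.

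## 5 Numerical Illustration

The table evaluates the exact two-arm inflation factor.

| $\gamma$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| $g(\gamma)$ | 1 | 1.40 | 2.85 | 27.3 | $4.07\times10^4$ |

Take $\gamma=1/2$. For $\boldsymbol\mu=(0,-0.1)$, Theorem 4 requires about $21{,}800\,L$ samples. For $\boldsymbol\mu=(0,-0.1,-2)$, we have $T^\star\le802$, and Theorem 3 shows that $855\,L$ samples suffice asymptotically. Adding a bad arm makes the problem over 25 times easier.

## 6 Conclusions

We have characterized the cost of using Thompson sampling as a black box for Gaussian BAI. The two-arm trade-off, the draw exponent needed for asymptotic optimality, and the total-work exponent are exact. For $K\ge3$, the excess sample complexity is determined only up to a universal constant, which we have not optimized. Its exact value and the extension to other exponential families remain open.

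## Appendix A: Relevant Lemmas

**Lemma 3 (Standard Gaussian Bounds).** Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.

- (a) For $\zeta>0$, $\ \mathbb P\big(\exists s\le n:|\xi_1+\dots+\xi_s|>\zeta\sqrt s\big)\le2(1+\log_2n)e^{-\zeta^2/4}$.
- (b) For a Borel set $A=-A$ and any $v\in\mathbb R^n$, $\ \mathbb P(\xi-v\in A)\ge e^{-\|v\|^2/2}\,\mathbb P(\xi\in A)$.

*Proof.* For (a), apply the exponential maximal inequality on each block $2^k\le s<2^{k+1}$. For (b), symmetry shows that the left side equals $e^{-\|v\|^2/2}\,\mathbb E[\mathbf 1_A(\xi)\cosh\langle v,\xi\rangle]$. ∎

The next two lemmas use the identity
$$\frac{(\sqrt x-\sqrt y)^2}{x-y}=\tanh\Big(\frac14\log\frac xy\Big),\qquad x>y>0.\tag{4}$$

**Lemma 4 (Persistence).** Let $\mu_i\le\mu_j$. Consider deterministic nondecreasing pairs of counts for these arms, with $h$-values $h_0<\dots<h_J$. Let $Z_0,\dots,Z_J$ be the corresponding values of $Z(i,j)$. For $c>0$,
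$$\mathbb P\big(\min_kZ_k\ge c\big)\le e^{-V/2},\qquad V\triangleq c^2\Big(1+\sum_{k=1}^J\tanh\Big(\frac14\log\frac{h_k}{h_{k-1}}\Big)\Big).$$

*Proof.* Since $\mathrm{Cov}(\bar X_{i,s},\bar X_{i,s'})=1/\max\{s,s'\}$, the Gaussian variables $S_k\triangleq\sqrt{h_k}Z_k$ have covariances $\min\{h_k,h_{k'}\}$. Their means are nonpositive.

Set $h_{-1}=S_{-1}=0$, $b_k=c/(\sqrt{h_k}+\sqrt{h_{k-1}})$, and $b_{J+1}=0$. The $b_k$ decrease. Hence
$$Y\triangleq\sum_{k=0}^Jb_k(S_k-S_{k-1})=\sum_{k=0}^J(b_k-b_{k+1})S_k$$
has nonpositive mean, and its variance is $V$ by (4). If every $S_k\ge c\sqrt{h_k}$, then $Y\ge\sum_kb_kc(\sqrt{h_k}-\sqrt{h_{k-1}})=V$. The Gaussian tail bound concludes the proof. ∎

**Lemma 5 (Boundary Path).** Fix a pull sequence of length $r$, an arm $j\ne1$, a time $s\in[K,r]$, and $c>0$. There are numbers $u_{t,1},u_{t,j}$ for $s\le t\le r$, and $e_t$ for $s<t\le r$, with the following properties.

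- (i) If $a_t\notin\{1,j\}$, then $e_t=0$. For $i\in\{1,j\}$, $\ T_{t,i}u_{t,i}=T_{s,i}u_{s,i}+\sum_{s<t'\le t,\;a_{t'}=i}e_{t'}$.
- (ii) $u_{t,1}-u_{t,j}=c/\sqrt{h_{t,j}}$, with $0\le u_{t,1}\le c/\sqrt{T_{t,1}}$ and $0\le-u_{t,j}\le c/\sqrt{T_{t,j}}$.
- (iii) $T_{s,1}u_{s,1}^2+T_{s,j}u_{s,j}^2+\sum_{t>s}e_t^2\le c^2\big(1+\frac14\log(h_{r,j}/h_{s,j})\big)$.

*Proof.* Write $h_t=h_{t,j}$. Set $u_{r,1}=c\sqrt{h_r}/T_{r,1}$ and $u_{r,j}=-c\sqrt{h_r}/T_{r,j}$. Going from $t$ to $t-1$, change only the value of the pulled arm, so that the equality in (ii) is preserved. Define $e_t$ by (i).

The bounds in (ii) hold at time $r$. If $a_t=1$, concavity of the square root gives
$$0\le u_{t-1,1}-u_{t,1}=c\big(h_{t-1}^{-1/2}-h_t^{-1/2}\big)\le c\big(T_{t-1,1}^{-1/2}-T_{t,1}^{-1/2}\big).$$
The case $a_t=j$ is symmetric, so (ii) follows by backward induction.

For (iii), form a sample with $T_{s,i}$ copies of $u_{s,i}$ for $i\in\{1,j\}$. Append $e_t$ whenever $a_t\in\{1,j\}$. Let $\bar u_t$ be its mean and $V_t$ its sum of squared deviations from that mean. Then $V_s=c^2$. Since $\bar u_r=0$, the left side of (iii) is $V_r$.

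Let $S_t\triangleq c\sqrt{h_t}=T_{t,j}(\bar u_t-u_{t,j})$. If $a_t=1$ and $N=T_{t-1,1}+T_{t-1,j}$, then
$$S_t-S_{t-1}=\frac{T_{t,j}(e_t-\bar u_{t-1})}{N+1},\qquad h_t-h_{t-1}=\frac{T_{t,j}^2}{N(N+1)}.$$
Therefore, by (4),
$$V_t-V_{t-1}=\frac N{N+1}(e_t-\bar u_{t-1})^2=\frac{(S_t-S_{t-1})^2}{h_t-h_{t-1}}\le\frac{c^2}4\log\frac{h_t}{h_{t-1}}.$$
The case $a_t=j$ is symmetric. Summing over $t$ proves (iii). ∎

## Appendix B: Proof of Theorems 1 and 2

### B.1 Unanimity Test

Generate the draws of every checkpoint in advance, whether or not that checkpoint is visited. The error events below then do not depend on $k_0$.

**Error probability.** Fix $i\ne a^\star$. By (1), the probability that $i$ wins all draws at checkpoint $k$ while $Z(i,a^\star)<\sqrt{2\ell_k}$ is at most $\exp(-B_k\Phi(-\sqrt{2\ell_k}))\le\delta\epsilon_k$.

By Lemma 4, the probability that $Z(i,a^\star)\ge\sqrt{2\ell_k}$ at all checkpoints $k,\dots,k+J$ is at most $\exp(-\ell_k(1+L/\ell))\le\delta\epsilon_k$.

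The levels $\ell_k$ increase, so every error implies one of these events. Their total probability is at most $2K\delta\sum_k\epsilon_k\le\delta/2$.

**Cost.** Let $I$ be the first index from which $a^\star$ wins all draws at all checkpoints. Let $\Delta_0\triangleq\min_{i\ne a^\star}\Delta_i$. The bound $1/\Phi(-c)\le\sqrt{2\pi}(c+1/c)e^{c^2/2}$ gives $B_k=O(L^2(k+1)^4e^\ell)$.

Unconditionally, a draw at checkpoint $k$ has $\theta_{a^\star}-\theta_i\sim\mathcal N(\Delta_i,4/m_k)$. The $m_k$ are distinct integers with $m_k\ge k+1$ and $m_{k+1}\le4m_k$. Hence, for $x\ge1$,
$$\mathbb P(m_I>4x)\le\sum_{k:\,m_k\ge x}KB_ke^{-m_k\Delta_0^2/8}\le O(L^2e^L)\sum_{s\ge x}s^4e^{-s\Delta_0^2/8}.$$
Thus $I<\infty$ almost surely. Moreover, $\mathbb E[m_I^b]=O(L^b)$ for each fixed $b\ge1$, uniformly in $\ell$ and $\eta$.

The test stops by checkpoint $\max\{I,k_0\}+J$. Since $m_{k+1}+1/\eta\le e^\eta(m_k+1/\eta)$, its pulls and draws satisfy
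$$\tau\le Ke^{\eta J}(m_I+m_{k_0}+1/\eta),\qquad M=O\big(L^2e^\ell(m_I+m_{k_0}+J)^5\big).\tag{5}$$
For $\eta=1/L$, we have $\eta J=4L/\ell+O(1)$ and $J=O(L^2)$. Taking expectations with $k_0=0$ proves Theorem 2.

### B.2 Probe Algorithm

Constants in this subsection depend only on $K$ and $\gamma$. Clipping ensures $2L/q^2\le N_i=O(q^2L)$. Superadditivity of $h$ gives
$$h(N_a,N_i)\ge\frac{2(1+q^{-1/8})L}{\hat\Delta_i^2}\quad(i\ne a),\qquad h^-\ge\frac{2\gamma(1+q^{-1/8})L}{\hat\Delta_p^2}.\tag{6}$$
For large $L$, all $N_i$ and $h^-$ exceed $q$, so the steps are well defined. There are $L^{O(1)}$ possible plans, where a plan consists of the order and the counts $N_i$.

Call a reading *accurate* if the actual empirical means are compatible with it. By Hoeffding's inequality, all readings are accurate except with probability $2K^2e^{-2L}$. By (1), the probability that $a$ wins all draws at some count of Step 3 where $Z(a,p)<\sqrt{2\gamma L_1}$ is $O(q^2L)e^{-2L}$.

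Outside these events, a wrong output in Step 3 implies one of the following events for some plan with $a\ne a^\star$.

- If $a^\star\ne p$, then $Z(a,a^\star)\ge\sqrt{2L_1}$ at the counts $(N_a,N_{a^\star})$. For a fixed plan, this has probability at most $e^{-L_1}$.
- If $a^\star=p$, then $Z(a,p)\ge\sqrt{2\gamma L_1}$ at every count of Step 3. The numbers $x_k=\frac14\log(h_k/h_{k-1})$ sum to at least $1/\gamma-1$, and each is $O(q^2/L)$. Since $\tanh x\ge x(1-x^2)$, Lemma 4 bounds the probability for a fixed plan by $e^{1-L_1}$ when $L$ is large.

A union bound over plans gives $L^{O(1)}e^{-L-\sqrt L}$. So Step 3 errs with probability $o(\delta)$, uniformly in $\boldsymbol\mu$. The fallback stops almost surely and adds at most $\delta/2$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal E_1$ be the event that the first reading is accurate and $\|z-\boldsymbol\mu\|_\infty\le q^{-1/4}$. Then $\mathbb P(\mathcal E_1^c)\le2Ke^{-2L}+2Ke^{-\sqrt q/2}=o(q^{-2})$.

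Let $\mathcal E_2$ be the event that all readings are accurate and $|\bar X_{i,s}-\mu_i|\le(\log L)/\sqrt s$ for all $i$ and $s\le L^2$. By Lemma 3(a), $\mathbb P(\mathcal E_2)\to1$. We repeatedly use $e^{-O(q)}=L^{-o(1)}$.

**Step 1. The pilot is recovered up to translation.** We claim that, on $\mathcal E_1$, every $\tilde z$ compatible with the first reading satisfies
$$\max_i(\tilde z_i-z_i)-\min_i(\tilde z_i-z_i)\le L^{-1/2}.\tag{7}$$
Otherwise, there is a nonempty proper set $A$ such that every entry of $\tilde z-z$ in $A$ exceeds every entry outside $A$ by at least $\omega\triangleq L^{-1/2}/K$. Couple the two posteriors through the same noise. Replacing $z$ by $\tilde z$ raises the probability of a winner in $A$ by at least
$$\mathbb P_z\Big(0<\max_{i\notin A}\theta_i-\max_{i\in A}\theta_i<\omega\Big).$$
To bound this probability, fix $k\notin A$. Place the coordinates in $A$ in $[0,1]$ and the remaining coordinates other than $k$ in $[-1,0]$. Place $\theta_k$ less than $\omega$ above their maximum. All posterior densities on $[-1,2]$ are at least $e^{-O(q)}$, so the probability is at least $L^{-1/2-o(1)}$. Compatibility allows a change of at most $2K/L$, which proves (7).

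Consequently, on $\mathcal E_1$ and for large $L$, the chosen order agrees with the order of the true means. Thus $a=a^\star$, $\Delta_p=\Delta_{\max}$, and $\hat\Delta_i=\Delta_i+O(q^{-1/4})$. The value of (2) is monotone and homogeneous in the gaps, so
$$\sum_iN_i=(1+o(1))L\Big(T^\star+\frac{8(g(\gamma)-1)}{\Delta_{\max}^2}\Big).\tag{8}$$

**Step 2. The measurements succeed.** Work on $\mathcal E_1\cap\mathcal E_2$, and take any compatible $(\tilde z,\tilde z')$. A common translation changes neither compatibility nor the test. By (7), we may therefore assume $\|\tilde z-z\|_\infty\le L^{-1/2}$.

Consider the reading at which the nonempty set $C$ of arms has been completed. Since $p\notin C$, the function
$$F_z(x)\triangleq\prod_{i\notin C}\Phi(\sqrt q(x-z_i))$$
is strictly increasing, with derivative at least $e^{-O(q)}$ on bounded sets. It is $K\sqrt q$-Lipschitz in $x$, and in $z$ for the supremum norm. The probability of a winner in $C$ is
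$$\mathbb E\Big[F_z\big(\max_{i\in C}\theta_i\big)\Big]=F_z\big(\max_{i\in C}z'_i\big)+O(q^{3/2}L^{-1/2}),$$
because $N_i\ge2L/q^2$. The same formula holds for $(\tilde z,\tilde z')$. Compatibility now gives $|F_z(\max_C\tilde z')-F_z(\max_Cz')|\le L^{-1/2+o(1)}$, and hence
$$\big|\max_C\tilde z'-\max_Cz'\big|\le L^{-1/4}.$$

The arms are completed in increasing order, and $z'_i=\mu_i+O(L^{-1/4})$. Therefore $\tilde z'_i\le\mu_i+O(L^{-1/4})$ for all $i\ne p$. The last reading then forces $\tilde z'_a\ge\mu_a-O(L^{-1/4})$. These errors and those in $\hat\Delta_i$ are $o(q^{-1/8})$. By (6), the measurement test passes.

**Step 3. The probe is eliminated.** On $\mathcal E_1\cap\mathcal E_2$, (6) shows that every draw in the elimination step has
$$Z(a,i)\ge\sqrt{2(1+q^{-1/8}/3)\gamma L}\qquad\text{for all } i\ne a.$$
There are at most $L^{O(1)}e^{\gamma L_1}$ such draws. By (1), $a$ wins them all with probability $1-o(1)$. Thus the failure event $\mathcal F$ has probability $o(1)$.

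**Step 4. Expectations.** Let $N$ be the number of pulls before any fallback. On $\mathcal E_1$ it is bounded by (8), and it is always $O(q^2L)$. Hence $\mathbb E[N\mathbf 1_{\mathcal E_1^c}]=o(L)$ and $\mathbb E[N\mathbf 1_{\mathcal F}]=o(L)$.

In the fallback, $J=O(1)$ and $m_{k_0}\le4N$. By (5), $\tau\le N+O(N+m_I)\mathbf 1_{\mathcal F}$. The Cauchy–Schwarz inequality gives $\mathbb E[m_I\mathbf 1_{\mathcal F}]=o(L)$, which proves the sample bound. Finally, (5) and the draw count above give $\mathbb E[M]\le L^{O(1)}e^{\gamma L_1}=\delta^{-\gamma-o(1)}$. ∎

## Appendix D: Proof of Lemma 1

Suppose that, for arbitrarily small $\delta$, every sequence of length at most $n$ has a disguise of cost at most $(1-\varepsilon)L$. Fix one disguise for each sequence.

**Step 1. Finitely many alternatives.** Round the coordinates of each $\boldsymbol\nu$ down to multiples of $1/n$. This preserves $\nu_j\ge\nu_1$ and changes the Euclidean norm of $(y_t-\nu_{a_t})_t$ by at most $1$. For large $L$, all costs are then at most $C_0\triangleq(1-\varepsilon/2)L$. The rounded vectors form a set $\mathcal V$ with $|\mathcal V|\le(n\Delta_{\max}+2)^K=e^{o(L)}$.

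Every $\boldsymbol\nu\in\mathcal V$ is a limit of instances whose unique best arm is not 1. The law of the first $n$ rewards of each arm is continuous in total variation. Hence
$$\mathbb P_{\boldsymbol\nu}(\tau\le n,\ \text{output}=1)\le\delta.\tag{9}$$

**Step 2. A doctored run.** Set $\bar M\triangleq e^{(1-\varepsilon/2)\ell}$ and $\zeta\triangleq4\sqrt{\log L}=o(\sqrt\ell)$. The bound in Lemma 3(a) is then $o(1)$. By (1), up to $\bar M$ draws all return 1 with probability $1-o(1)$, provided that each is made when
$$Z_t(1,i)\ge\sqrt{2\ell}-4\zeta\qquad\text{for all } i\ne1.\tag{10}$$

Define a *doctored run* by answering 1 to every draw made after pull $\rho$. Abort it if it would exceed $n$ pulls or $\bar M$ draws. Let $\mathcal G$ be generated by the algorithm's random seed and the history, including rewards, up to pull $\rho$ or the end of the run, whichever comes first. Let $\rho'$ be the number of pulls at that moment.

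All later answers are fixed. Hence all actions of the doctored run are $\mathcal G$-measurable, and so is the disguise of its pull sequence.

Let $E\in\mathcal G$ be the event that the doctored run outputs 1 and that $|\mu_{\rho',i}-\mu_i|\le\zeta/\sqrt{T_{\rho',i}}$ for all $i$. Under $\boldsymbol\mu$, Markov's inequality shows that the real run outputs 1 within both budgets with probability at least $\varepsilon-o(1)$.

With probability $1-o(1)$, we also have $|\bar X_{i,s}-\mu_i|\le\zeta/\sqrt s$ for all $i$ and $s\le n$. In that case (10) holds for $\rho\le t\le n$, and the two runs agree within the budgets with probability $1-o(1)$. Thus $\mathbb P_{\boldsymbol\mu}(E)\ge\varepsilon/2$.

By the pigeonhole principle, there is $\boldsymbol\nu\in\mathcal V$ such that the event $E_{\boldsymbol\nu}\subseteq E$ on which the disguise uses $\boldsymbol\nu$ has $\mathbb P_{\boldsymbol\mu}(E_{\boldsymbol\nu})\ge\varepsilon/(2|\mathcal V|)$.

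**Step 3. Reproducing the run under $\boldsymbol\nu$.** Split the cost into $C_1$, from times $t\le\rho'$, and the remainder $C_2$. Given the rewards, the law of a draw does not depend on the instance. Therefore, on $E_{\boldsymbol\nu}$,
$$\log\frac{d\mathbb P_{\boldsymbol\nu}}{d\mathbb P_{\boldsymbol\mu}}\Big|_{\mathcal G}=-C_1-\sum_iT_{\rho',i}(\mu_i-\nu_i)(\mu_{\rho',i}-\mu_i)\ge-C_1-\zeta\sqrt{2KC_0}.$$

Under $\boldsymbol\nu$ and given $\mathcal G$, the rewards $X_t$ of the doctored run at times $t>\rho'$ are independent $\mathcal N(\nu_{a_t},1)$ variables. Let $H$ be the event that, for every arm and every $s$, the sum of $X_t-y_t$ over its first $s$ such pulls has absolute value at most $\zeta\sqrt s$. The two parts of Lemma 3 give $\mathbb P_{\boldsymbol\nu}(H\mid\mathcal G)\ge e^{-C_2}/2$ on $E_{\boldsymbol\nu}$.

On $E_{\boldsymbol\nu}\cap H$, we have $|\mu_{t,i}-\bar y_{t,i}|\le2\zeta/\sqrt{T_{t,i}}$ for $t\ge\rho$. Thus (3) implies (10), and the real run equals the doctored run with conditional probability at least $1/2$. Combining these bounds,
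$$\mathbb P_{\boldsymbol\nu}(\tau\le n,\ \text{output}=1)\ge\frac{\varepsilon}{8|\mathcal V|}\,e^{-C_0-\zeta\sqrt{2KC_0}}=e^{-(1-\varepsilon/2+o(1))L}.$$
This contradicts (9). ∎

## Appendix E: Proof of Lemma 2

Each construction selects an arm $j\ne1$ and a value $x\in[\mu_j,\mu_1]$. It sets $\nu_1=\nu_j=x$ and keeps $\nu_i=\mu_i$ for the other arms. It also uses $y_t=\mu_{a_t}$ up to a time $s\ge\min\{\rho,r\}$. Condition (3) holds automatically up to time $s$.

**Part (a).** Take $s=r$, let $j$ attain $\lambda_{\min}$, and let $x$ be the count-weighted mean of $\mu_1$ and $\mu_j$. The cost is $\lambda_{\min}$.

**Part (b).** Let $s$ be the first time with $\min_{i\ne1}\lambda_{s,i}\ge v$, and let $j$ attain this minimum. Let $x$ be the count-weighted mean of $\mu_1$ and $\mu_j$ at time $s$. Set $y_t=\nu_{a_t}$ for $t>s$. The cost is $\lambda_{s,j}\le v+d$.

Put $S\triangleq h_{s,j}\Delta_j$ and $\alpha\triangleq v/\lambda_{\max}\le1$. By assumption, $\alpha^2v\ge\ell$. For $t\ge s$ and $i\ne1$,
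$$\bar y_{t,1}=x+S/T_{t,1},\qquad\bar y_{t,j}=x-S/T_{t,j},\qquad h_{s,i}/h_{t,i}\ge\alpha .$$
For arm $j$, the left side of (3) is $S/\sqrt{h_{t,j}}\ge\sqrt{2\alpha v}\ge\sqrt{2\ell}$.

For every $i\ne1$, including $j$,
$$\frac1{T_{s,1}}-\frac1{T_{t,1}}\le\frac1{h_{s,i}}-\frac1{h_{t,i}}\le\frac{1-\alpha}{h_{s,i}}.$$
Take the geometric mean of the bounds for $i$ and $j$, and use $\lambda_{s,j}\le\lambda_{s,i}$. This gives
$$\mu_1-\bar y_{t,1}\le(1-\alpha)\Delta_j\sqrt{h_{s,j}/h_{s,i}}\le(1-\alpha)\Delta_i .$$
So, for $i\notin\{1,j\}$, the left side of (3) is at least $\alpha\Delta_i\sqrt{h_{s,i}}\ge\alpha\sqrt{2v}\ge\sqrt{2\ell}$.

**Part (c).** Set $c\triangleq\sqrt{2\ell}$ and
$$w_{t,i}\triangleq c/\sqrt{T_{t,i}},\qquad U_t\triangleq\max_{i\ne1}(\mu_i+w_{t,i}),\qquad D_t\triangleq\mu_1-2w_{t,1}.$$
Then $U_t$ is nonincreasing, $D_t$ is nondecreasing, and $c^2/h_{t,i}=w_{t,1}^2+w_{t,i}^2$.

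If $U_r>D_r$, some arm has $\Delta_i<2w_{r,1}+w_{r,i}\le c\sqrt{5/h_{r,i}}$. Hence $\lambda_{\min}<5\ell$, and part (a) suffices.

Otherwise, let $s$ be the first time with $U_s\le D_s$. Then $\lambda_{s,i}\ge\ell$ for all $i\ne1$, so $s\ge\rho$. All counts at time $s$ are at least $\ell/d\ge9$. Thus $s>K$ and $w_{s-1,i}^2\le\frac98w_{s,i}^2$ for every arm.

Let $j$ attain $U_{s-1}$. The number $x_0\triangleq\max\{U_s,D_{s-1}\}$ lies in both $[U_s,U_{s-1}]$ and $[D_{s-1},D_s]$. Put $w\triangleq\min\{w_{s,1},w_{s,j}\}$ and $x\triangleq x_0+w$. Then
$$w_{s,1}\le\mu_1-x\le2w_{s-1,1},\qquad w_{s,j}\le x-\mu_j\le2w_{s-1,j},\qquad x-\mu_i\ge w_{s,i}+w\ \ (i\ne1).\tag{11}$$

Apply Lemma 5 and set $y_t=\nu_{a_t}+e_t$ for $t>s$. By (11) and Lemma 5(ii), $\mu_1\ge x+u_{s,1}$ and $\mu_j\le x+u_{s,j}$. Lemma 5(i) then gives, for $t\ge s$,
$$\bar y_{t,1}\ge x+u_{t,1},\qquad\bar y_{t,j}\le x+u_{t,j}.$$
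This proves (3) for arm $j$.

Next, Lemma 5(ii) implies $u_{t,1}\ge\max\{0,w_{t,1}-w_{t,j}\}\ge w_{t,1}-w$. Thus, for $i\notin\{1,j\}$,
$$\bar y_{t,1}-\bar y_{t,i}\ge x-\mu_i+u_{t,1}\ge w_{s,i}+w_{t,1}\ge c/\sqrt{h_{t,i}},$$
which is (3).

By (11), the first $s$ pulls cost at most $\frac12(4+4)\frac98c^2=9\ell$. By Lemma 5(iii), the remaining pulls cost at most $\ell(1+\frac14\log(\lambda_{\max}/\ell))$.

**Part (d).** Apply Lemma 5 with $j=2$, $s=\rho$, and $c^2=2\lambda_{\rho,2}\in[2\ell,2(\ell+d)]$. Then $u_{s,1}-u_{s,2}=\Delta_2$. Take $x=\mu_1-u_{s,1}=\mu_2-u_{s,2}$, and set $y_t=x+e_t$ for $t>s$. We obtain $\bar y_{t,i}=x+u_{t,i}$, so (3) holds. The cost is half the left side of Lemma 5(iii). ∎

## Appendix F: Proof of Theorems 4 and 5

### F.1 Theorem 4

The case $\gamma=1$ is the lower bound of [2] stated in Section 2. Let $\gamma<1$, and assume that $R\triangleq\liminf\mathbb E_{\boldsymbol\mu}[\tau]/L$ is finite. Pass to a sequence attaining it. For small $\varepsilon>0$, set
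$$\ell=\frac{\gamma L}{1-2\varepsilon},\qquad n=\Big\lceil\frac{(R+\varepsilon)L}{1-\varepsilon}\Big\rceil,\qquad L'=(1-\varepsilon)L .$$
For large $L$, we have $9d\le\ell\le L'-2d$.

Lemma 1 gives a sequence of length $r\le n$ whose disguises all cost more than $L'$. Apply parts (a), (b) and (c) of Lemma 2, with $v=L'-2d$ in (b). They imply
$$\lambda_{\min}>L',\qquad\lambda_{\max}^2>\frac{(L'-2d)^3}{\ell},\qquad\lambda_{\max}>\ell e^{4L'/\ell-40}.\tag{12}$$

Let $j$ attain $\lambda_{\max}$, and reduce its final count by $2(\lambda_{\max}-L')/\Delta_j^2$. The count stays positive because $T_{r,j}\ge h_{r,j}$. Since $h$ is $1$-Lipschitz, every $\lambda_{r,i}$ remains at least $L'$. By (2),
$$n\ge r\ge T^\star L'+\frac{2(\lambda_{\max}-L')}{\Delta_{\max}^2}.$$
Insert (12), divide by $L$, and let $\delta\to0$ and then $\varepsilon\to0$. This proves the first inequality of the theorem.

For the second, we show that $2(G-1)\ge e^{-36}(g-1)$.

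- If $\gamma\le1/4$, then $G\ge2$, so $2(G-1)\ge G\ge e^{-36}g$.
- If $\gamma\ge1/4$, then $2(G-1)\ge1-\gamma$. Also $|g'|\le15e^{12}$ on $[1/4,1]$, so $g-1\le15e^{12}(1-\gamma)$.

For $K=2$, Lemma 2(d) gives $\lambda_{\max}>\ell e^{4L'/(\ell+d)-4}$. Moreover, $n\ge4h_{r,2}=T^\star\lambda_{\max}$. The same limits yield $R\ge g(\gamma)T^\star$. ∎

### F.2 Theorem 5

Suppose that, for some $\varepsilon\in(0,1/3)$, we have $\log\mathbb E_{\boldsymbol\mu}[\tau]\le4(1-3\varepsilon)L/\ell$ along a sequence $\delta\to0$. Set $n=\lceil\mathbb E_{\boldsymbol\mu}[\tau]/(1-\varepsilon)\rceil$, so that $\log n=o(L)$.

Apply Lemma 1 at level $\ell/(1-\varepsilon)$. By Lemma 2(a), the resulting sequence has $\lambda_{\min}>(1-\varepsilon)L$, which exceeds this level. Lemma 2(c) then gives
$$nd\ge\lambda_{\max}\ge\ell\exp\big(4(1-\varepsilon)^2L/\ell-40\big).$$
Since $L/\ell\to\infty$, this contradicts the assumed bound on $\mathbb E_{\boldsymbol\mu}[\tau]$. The first claim follows, along any sequence $\delta\to0$.

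Now suppose that $\log\mathbb E_{\boldsymbol\mu}[\tau+M]\le b\sqrt L$ along a sequence, with $0<b<2$. The first claim with $\ell=b\sqrt L$ gives $\log\mathbb E_{\boldsymbol\mu}[\tau]\ge(4/b-o(1))\sqrt L$. This is a contradiction because $4/b>b$.

Finally, Theorem 2 with $\ell=2\sqrt L$ gives $\mathbb E_{\boldsymbol\mu}[\tau+M]=O(L^{12}e^{2\sqrt L})$. ∎
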